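# The Optimal Exponent of In-Context Task Learning on Markovian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor pretrained on finitely many tasks can answer a prompt by retrieving one of them or by learning from the prompt. For $K$ independent, equally weighted binary Markov chains and prompts of length $n$, Anonymous (2026) proves that the Bayes predictor retrieves with error $e^{-\Omega(n/K)}$ and, for small $n/K$, learns with error $O(K^{-1/2})$. We determine how well $K$ tasks can support learning when they are chosen well. For $n\log n\ll K\ll n^2$, the smallest possible learning error, in the worst case over all prompts of length at most $n$, is

$$\exp\Big(-\Big(\frac{\pi^2}{\sqrt3\,G}+o(1)\Big)\frac Kn\Big),$$

where $G$ is Catalan's constant. For every alphabet and Markov order, we bound the optimal exponent from both sides in terms of a Fisher volume and sphere-packing constants. The bounds coincide in parameter dimensions $1,2,8,24$ and always agree within a factor of four. Small changes to the original model already give exponential learning. Reweighting the same random tasks gives error $\exp(-\Theta(K/(n\log K)))$. Stratifying them improves the learning bound exponentially and preserves the retrieval bound.

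## 1 Introduction

In-context learning (ICL) lets a pretrained sequence model adapt to a prompt while its weights stay fixed. Two mechanisms can produce this adaptation (Pan et al., 2023; Lin & Lee, 2024). In *task retrieval*, the model selects a task seen in pretraining. In *task learning*, it estimates a new rule from the prompt. Experiments on regression and on Markov chains show that the number of pretraining tasks strongly affects which mechanism prevails (Raventós et al., 2023; Park et al., 2025).

Anonymous (2026), which we call the source paper, makes this dependence quantitative. It draws $K$ binary Markov chains independently and uniformly, weights them equally, and studies the resulting Bayes predictor. Its main result, Theorem 3.3, concerns a fixed regular prompt of length $n$. Each of the following bounds holds with probability at least $1-\delta$, the second under the condition $n/K\le c/\log(3/\delta)$:

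$$\text{retrieval error}\le 2e\exp\Big(-\frac{\delta n}{\kappa_1K}\Big),\qquad \text{learning error}\le\kappa_2\sqrt{\frac{\log(3/\delta)}{K}}.\tag{1}$$

Retrieval error is the distance to the prediction of the most likely pretraining task. Learning error is the distance to the Bayes predictor of the continuous uniform prior.

The first bound is exponential and the second is polynomial. With independent tasks and equal weights, the rate $K^{-1/2}$ cannot be improved for a fixed prompt, because the predictor is an importance sampling estimate and obeys a central limit theorem. This leaves open how much of the error is forced by having only $K$ tasks. We answer that question, including the constant in the exponent. Appendix A discusses earlier work and the ideas we borrow.

**Our contributions.**

- **The optimal learning exponent.** We construct task libraries whose learning error is exponentially small on all prompts at once, and we prove a converse for every library (Theorem 3.1). The result covers all alphabets and Markov orders and needs no regularity assumption. For binary first-order chains, the two exponents coincide (Corollary 3.2).
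- **Exponential learning after one change to the original model.** Dropping only the independence of the tasks strengthens both bounds in (1) (Theorem 3.3). Dropping only the equality of the weights also gives exponential learning, with an unavoidable loss of a factor $\log K$ in the exponent (Theorem 3.4).
- **A consequence for trained models.** The finite-library term in the source paper's transformer guarantee becomes exponentially small (Corollary 3.5).

For binary first-order chains and $n\log^2n\ll K\ll n^2$, the results compare as follows.

| Library | Prompts covered | Learning error |
|---|---|---|
| Independent tasks, equal weights, as in (1) | one fixed regular prompt | $O(K^{-1/2})$ |
| The same tasks, best weights | all regular, length in $[\sqrt K,n]$ | $e^{-\Theta(K/(n\log K))}$ |
| Stratified tasks, equal weights | all regular, length $n$ | $O(K^{-1/2}e^{-cK/n})$ |
| Best tasks and weights | all, length at most $n$ | $e^{-(6.22\ldots+o(1))K/n}$ |

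**Notation.** We write $a\ll b$ for $a/b\to0$ and $|s|$ for the length of a word $s$. Total variation distance is $\mathrm{TV}$, and $\mathrm{KL}(x\|y)$ is the divergence between Bernoulli laws with means $x$ and $y$. Positive constants $c,C$ may change from line to line. They depend only on parameters that have been fixed, and never on $n$, $K$ or the prompt.

## 2 Problem Setup

**Markov tasks.** Fix an alphabet $\{0,\dots,S-1\}$ with $S\ge2$ and an order $r\ge0$. The first $r$ tokens have a fixed law with full support. A task assigns a next-token law to each context $x$ of $r$ tokens, so it has $d=S^r(S-1)$ parameters.

We encode a task by $d$ coins. In context $x$, toss the coins $(x,0),\dots,(x,S-2)$ in order until one shows heads, and emit its second index. If all show tails, emit $S-1$. The task is the vector $\theta\in(0,1)^d$ of head probabilities. Independent uniform priors on the next-token laws correspond to the density

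$$u(\theta)=\prod_{x,a}(S-1-a)(1-\theta_{x,a})^{S-2-a}.$$

A *prompt* is a word of length at least $r$. It determines the number $N_i$ of tosses of coin $i$, the number $H_i$ of heads, and the estimate $\hat\theta_i=H_i/N_i$ when $N_i>0$.

The *binary model* of the source paper is the case $S=2$, $r=1$. After exchanging heads and tails for one coin, $\theta=(p,q)$, where $p$ and $q$ are the probabilities of $0\to1$ and $1\to0$. Here $u=1$, and $N_0,N_1$ count the transitions out of each state.

**Definition 2.1.** *A $K$-task library is a probability measure $\Pi$ on $(0,1)^d$ with at most $K$ atoms. The atoms are the pretraining tasks, and their masses are the frequencies with which they are sampled.*

**Pretraining and prediction.** Let $\rho_\Pi(s)=\int\mathbb P_\theta(s)\,d\Pi$. The population next-token cross-entropy under $\Pi$ is minimized by the Bayes predictor

$$f_\Pi(a\mid s)=\rho_\Pi(sa)/\rho_\Pi(s).$$

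Define $\rho_{\rm unif}$ and $f_{\rm unif}$ in the same way from the density $u$. Then $f_{\rm unif}$ is the add-one smoothed empirical predictor. The *learning error* on a prompt is

$$e(\Pi,s)=\mathrm{TV}\big(f_\Pi(\cdot\mid s),f_{\rm unif}(\cdot\mid s)\big).$$

In the binary model, this is the quantity bounded in (1).

## 3 Main Results

Section 3.1 defines the constants in our bounds. Section 3.2 determines the optimal exponent. Section 3.3 treats libraries close to the original random one, and Section 3.4 turns to trained models.

### 3.1 Preliminary Setup

**Prompt classes.** We consider two classes $\mathcal P$ of prompts, each with a parameter region $A$.

- *All prompts*, for arbitrary $S$ and $r$. Here $A=[0,1]^d$.
- *Regular prompts* in the binary model, as defined in the source paper. For fixed $\eta,\gamma\in(0,1/2)$, these satisfy $\hat p,\hat q\in[\eta,1-\eta]$ and $N_0/(N_0+N_1)\in[\gamma,1-\gamma]$. Here $A=\{(p,q)\in[\eta,1-\eta]^2:q/(p+q)\in[\gamma,1-\gamma]\}$.

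The optimal error for a context window of length $n$ is

$$E^\star(n,K)=\inf_{K\text{-task libraries }\Pi}\ \max_{s\in\mathcal P,\ |s|\le n}e(\Pi,s).$$

**Fisher volume.** Let $\nu_i(\theta)\in(0,1]$ be the stationary probability that coin $i$ is tossed when a token is generated. It is continuous on $(0,1)^d$. The volume of $A$ in the Fisher metric is

$$V=\int_A\prod_{i=1}^d\sqrt{\frac{\nu_i(\theta)}{\theta_i(1-\theta_i)}}\,d\theta\ \in(0,\pi^d].$$

**Packing constants.** Let $\Delta_d^{\rm lat}$ be the largest center density of a lattice sphere packing in $\mathbb R^d$. Equivalently, $2^{-d}/\Delta_d^{\rm lat}$ is the smallest covolume of a lattice whose nonzero vectors have length at least one. The linear programming bound of Cohn & Elkies (2003) is

$$\Delta_d^{\rm LP}=\inf_F\frac{F(0)}{2^d\widehat F(0)}\ \ge\Delta_d^{\rm lat},\qquad \widehat F(\xi)=\int F(x)e^{-2\pi\mathrm i x\cdot\xi}\,dx.\tag{2}$$

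The infimum runs over continuous real radial functions with $F(x)\le0$ for $\|x\|\ge1$, $\widehat F\ge0$ and $\widehat F(0)>0$. Both $F$ and $\widehat F$ must be $O((1+\|x\|)^{-d-b})$ for some $b>0$.

The two constants are equal for $d=1$ (Cohn & Elkies, 2003), $d=8$ (Viazovska, 2017) and $d=24$ (Cohn et al., 2017). A recent computer-assisted preprint proves $\Delta_2^{\rm LP}=\Delta_2^{\rm lat}=1/(2\sqrt3)$ (OpenAI, 2026).

### 3.2 Analysis of the Best Finite-Prior Bayes Predictor

**Theorem 3.1.** *Fix one of the two prompt classes. Let $n,K\to\infty$ with $\log n\ll K^{2/d}/n\ll n$.*

*(i) **Achievability:***

$$E^\star(n,K)\le\exp\Big(-(1-o(1))\frac{8\pi^2}{n}\Big(\frac{\Delta_d^{\rm lat}K}{V}\Big)^{2/d}\Big).$$

*For each fixed $\varepsilon>0$, a fraction $1-\varepsilon$ of this exponent is attained by a library that does not depend on $n$.*

*(ii) **Converse:***

$$E^\star(n,K)\ge\exp\Big(-(1+o(1))\frac{8\pi^2}{n}\Big(\frac{\Delta_d^{\rm LP}K}{V}\Big)^{2/d}\Big).$$

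**Corollary 3.2.** *In the binary model, if $n\log n\ll K\ll n^2$, then*

$$\frac nK\log\frac1{E^\star(n,K)}\longrightarrow\frac{4\pi^2}{\sqrt3\,V}.$$

*For the class of all prompts, $V=4G$ with $G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$, so the limit is $\pi^2/(\sqrt3\,G)\approx6.221$.*

Appendices C and D contain the proofs. Several comments are in order.

- **Number of tasks.** Consider the binary model with $\log n\ll\log(1/\epsilon)\ll n$. Accuracy $\epsilon$ on all prompts requires $(\sqrt3G/\pi^2+o(1))\,n\log(1/\epsilon)$ tasks, and this many suffice. The bound (1) asks for order $\epsilon^{-2}$ tasks.
- **Tightness.** The exponents agree when $d\in\{1,2,8,24\}$, which includes binary chains of orders zero, one and three. In every dimension their ratio is at most $4$. Indeed, some lattice packing fills a fraction $2^{-d}$ of space by the Minkowski–Hlawka theorem, while the linear programming bound on this fraction is at most one.
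- **Dependence on the planar certificate.** Theorem 3.1 does not use OpenAI (2026). Only the exact equality for $d=2$ does. The bound $\Delta_2^{\rm LP}\le0.2887$ of Cohn & Elkies (2003) already places all limit points for the class of all prompts in $[6.220,6.222]$.
- **Why packing appears.** In Fisher coordinates, prompts of length $n$ damp a frequency $\xi$ of the prior by about $e^{-\|\xi\|^2/2n}$. A good library must therefore keep its spurious frequencies far from zero. For a lattice of tasks, this asks for the dual lattice to be a dense packing.

> **Takeaway:** The best $K$-task library has learning error exponentially small in $K^{2/d}/n$. For binary first-order chains, a library that is locally hexagonal in the Fisher metric attains the optimal exponent.

### 3.3 How Much Must the Random Library Change?

This subsection concerns the binary model. We first keep the weights equal. For $K=m^2$, the *stratified library* consists of the tasks

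$$\Big(\frac{a+U_0}{m},\frac{b+U_1}{m}\Big),\qquad a,b\in\{0,\dots,m-1\},$$

where $U_0,U_1$ are independent and uniform on $(0,1)$. After a random relabeling, each task is uniform on the square. This library therefore differs from the source paper's only in the dependence between its tasks.

**Theorem 3.3.** *Let $\Pi$ be the stratified library.*

*(i) **Task retrieval:** Fix any prompt $s$ of length $n$ and any $\delta\in(0,1]$. Let $\theta^\star$ be a most likely task in the library. With probability at least $1-\delta$,*

$$\big|f_\Pi(1\mid s)-\mathbb P_{\theta^\star}(1\mid s)\big|\le2\exp\Big(-\frac{\delta N_{s_n}}{2K}\Big).$$

*(ii) **Task learning:** There are $c,C>0$, depending only on $\eta,\gamma$, such that if $n/K\le c$, then for every $(U_0,U_1)$ and every regular prompt of length $n$,*

$$e(\Pi,s)\le\frac C{\sqrt K}\exp\big(-c\min\{K/n,\,n\}\big).$$

Regular prompts have $N_{s_n}\ge\gamma n/2$. Thus the stratified library satisfies both bounds in (1), and its learning bound gains an exponential factor and has no failure probability.

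Next we keep the original independent tasks and change only their sampling frequencies.

**Theorem 3.4.** *Draw $K$ tasks independently and uniformly from $(0,1)^2$. There are $c,C>0$, depending only on $\eta,\gamma$, such that the following hold.*

*(i) For $\delta\in(0,1]$, with probability at least $1-\delta$ there is one choice of weights such that, for every $n$ and every regular prompt of length $n$,*

$$e(\Pi,s)\le Cn\exp\Big(-c\min\Big\{\frac{K}{n\log(2K/\delta)},\,n\Big\}\Big).$$

*(ii) Suppose $n\log^2n\ll K\ll n^2$. With probability tending to one, every choice of weights has a regular prompt with $\sqrt K\le|s|\le n$ and*

$$e(\Pi,s)\ge\exp\Big(-\frac{CK}{n\log K}\Big).$$

Both theorems are proved in Appendix E. Taking $\delta=1/K$ in (i) matches (ii) on the lengths $[\sqrt K,n]$, up to the constant in the exponent. The logarithm comes from the largest holes among independent tasks.

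> **Takeaway:** The rate $K^{-1/2}$ results from combining independent sampling with equal weights. Relaxing either one gives exponential task learning.

### 3.4 What Follows for Pretrained Transformers?

For a predictor $f$ trained on $\Pi$, let $\epsilon_{K,n}$ be its excess population cross-entropy over $f_\Pi$ at context length $n$. As in the source paper, we take this quantity as given.

**Corollary 3.5.** *In the regime of Theorem 3.1, fix $\varepsilon>0$, and let $\Pi$ be the library of part (i) for the class of all prompts. For large $n$, every predictor $f$ satisfies*

$$\Big(\mathbb E_{s\sim\rho_{\rm unif},\,|s|=n}\,\mathrm{TV}^2\big(f(\cdot\mid s),f_{\rm unif}(\cdot\mid s)\big)\Big)^{1/2}\le\sqrt{\epsilon_{K,n}}+\exp\Big(-(1-\varepsilon)\frac{8\pi^2}{n}\Big(\frac{\Delta_d^{\rm lat}K}{V}\Big)^{2/d}\Big).$$

The proof is at the end of Appendix C. In Theorem 3.4 of the source paper, the second term has order $\sqrt{\log(n/\delta)/K}$, and the expectation is conditioned on regularity.

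## 4 Conclusion

We found the optimal exponent of task learning for binary Markov chains and determined it within a factor of four for every alphabet and order. Stratification or reweighting alone already replaces the Monte Carlo rate by an exponential one. The exact constant remains open in dimensions where the packing bounds are not known to agree. It is also open at the edges of our range, which for the binary model are $K=O(n\log n)$ and $K\asymp n^2$. All results are theoretical, and we do not analyze whether training reaches a small excess risk.

# Appendices

## A Related Work

**Retrieval and learning on Markov data.** The closest work is Anonymous (2026). We take from it the problem, the error criteria, the definition of regularity, and the change of measure behind Corollary 3.5. Park et al. (2025), Gibson et al. (2026) and Yan et al. (2026) study the two modes inside transformers trained on finite sets of chains. The Bayes predictor of an independent library is importance sampling from the prior, whose cost for concentrated posteriors is analyzed by Agapiou et al. (2017) and Schillings et al. (2020).

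**Approximation by finite mixtures.** For Gaussian location mixtures, Wu & Verdú (2010) showed that Gauss quadrature converges exponentially, in contrast to constructions with central-limit rates. Ma et al. (2024) determined the necessary number of components up to constant factors for classes of one-dimensional mixing laws, using local moment matching and trigonometric moments. These are the nearest analogues of Theorem 3.1. Our setting has dependent data and a varying Fisher metric, measures error through next-token predictions, and asks for the leading constant. The Fisher volume is familiar from minimax redundancy (Rissanen, 1996), where Catalan's constant also appears for binary chains (Jacquet & Szpankowski, 2004).

**Tools.** The link between sampling lattices and packings goes back to Petersen & Middleton (1962). Exponential convergence of equally spaced rules is surveyed by Trefethen & Weideman (2014), and random shifts are due to Cranley & Patterson (1976). Our converse localizes the linear programming method for designs (Delsarte et al., 1977; Yudin, 1997), using the functions of Cohn & Elkies (2003). Cohen et al. (2026) apply such functions to point configurations with a spectral gap. The representation of a chain by independent stacks is classical (Billingsley, 1961). Positive quadrature on scattered points follows the approach of Mhaskar et al. (2001). The sign-changing polynomial in Appendix E.3 is a standard device for bounding holes in designs.

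## B Estimates for Prompt Likelihoods

We use angles $t\in[0,\pi]^d$, with $\theta_i(t)=\sin^2(t_i/2)$. Then $d\theta=J\,dt$, where

$$J=\prod_i\tfrac12\sin t_i=\prod_i\sqrt{\theta_i(1-\theta_i)},\qquad\text{so that}\qquad V=\int_{\theta(t)\in A}\prod_i\sqrt{\nu_i}\,dt.$$

The trigonometric formulas extend $\theta(t)$ and $J(t)$ to entire functions. For real $t,y$,

$$|\theta_i(t+\mathrm iy)|+|1-\theta_i(t+\mathrm iy)|=\cosh y_i\le e^{y_i^2/2}.\tag{3}$$

For $j\in\mathbb Z^d$, the function $\mathsf C_j=\prod_i\cos(j_it_i)$ is a polynomial of degree $|j_i|$ in $\theta_i$.

Let $w_s$ be the likelihood of $s$ divided by its maximum, and let $Z_s$ be its prior mean:

$$w_s(\theta)=\exp\Big(-\sum_{i:N_i>0}N_i\,\mathrm{KL}(\hat\theta_i\|\theta_i)\Big),\qquad Z_s=\int w_su\,d\theta.$$

We will use the standard inequalities

$$2(x-y)^2\le\mathrm{KL}(x\|y)\le\frac{(x-y)^2}{y(1-y)}.\tag{4}$$

**Lemma B.1.** *For every prompt $s$ and all real $t,y$,*

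$$|w_s(\theta(t+\mathrm iy))|\le\exp\Big(\tfrac12\sum_iN_iy_i^2\Big),\qquad (|s|+S)^{-dS}\le Z_s\le1.$$

*Proof.* For $x\in[0,1]$ and complex $z$, the weighted arithmetic–geometric mean inequality gives

$$(|z|/x)^x\big(|1-z|/(1-x)\big)^{1-x}\le|z|+|1-z|,$$

where a factor with exponent zero equals one. Take $x=\hat\theta_i$, raise to the power $N_i$, and apply (3).

The integral $Z_s$ factors over coins. The factor of $w_s$ for coin $i$ is at least $\binom{N_i}{H_i}\theta_i^{H_i}(1-\theta_i)^{N_i-H_i}$. The factor of $u$ is at least $(1-\theta_i)^{S-2}$. Their product has integral

$$\frac1{N_i+1}\prod_{l=0}^{S-3}\frac{N_i-H_i+1+l}{N_i+2+l}\ge(N_i+S)^{-S}.$$

Finally, $w_s\le1$ gives $Z_s\le1$. □

**Lemma B.2.** *Fix $\theta\in(0,1)^d$. Suppose a sequence of prompts has $|s|\to\infty$ and $H_i-N_i\theta_i=o(|s|)$ for all $i$. Then $N_i/|s|\to\nu_i(\theta)$ for all $i$, and $\hat\theta\to\theta$.*

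*Proof.* Pass to a subsequence on which the empirical context frequencies converge to a law $\mu$. Coin $(x,a+1)$ is tossed once for each tail of coin $(x,a)$. By induction on $a$, the frequency of context $x$ followed by token $a$ tends to $\mu(x)\mathbb P_\theta(a\mid x)$.

The numbers of entries into and exits from any context differ by at most one. Hence $\mu$ is stationary for the context chain of $\theta$. This chain is irreducible, so $\mu$ is its unique stationary law. Every subsequential limit of $N_i/|s|$ therefore equals $\nu_i(\theta)>0$, and both claims follow. □

## C Proof of Theorem 3.1(i)

We place a lattice adapted to the Fisher metric on each small cube, use Gauss quadrature near the boundary, and join the pieces by a Gaussian partition of unity.

### C.1 The Library

Fix an integer $R\ge3$ and split $[0,\pi]^d$ into $R^d$ equal cubes. Call a cube *inner* if it does not touch the boundary, and let $\mathcal B$ be the union of the others. Let $\widetilde{\mathcal B}\subset\mathbb R^d$ be the union of the images of $\mathcal B$ under coordinate sign changes and translations by $2\pi\mathbb Z^d$. Write $E^+$ for the closed sup-norm neighborhood of radius $R^{-2}$ of a set $E$. For an inner cube, $Q^+\subset(0,\pi)^d$.

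Let $D\to\infty$, and let $\chi_E$ be the convolution of $\mathbf 1_E$ with the Gaussian density of covariance $I/D$. This function is entire and satisfies

$$|\chi_E(t+\mathrm iy)|\le e^{D\|y\|^2/2}\chi_E(t),\qquad \chi_E(t)\le2d\,e^{-D\,\mathrm{dist}_\infty(t,E)^2/2}.\tag{5}$$

On $[0,\pi]^d$, we have $\chi_{\widetilde{\mathcal B}}+\sum_{Q\text{ inner}}\chi_Q=1-O(e^{-cD})$.

**Inner cubes.** Put

$$\kappa_i(Q)=\frac1R+\max_{\theta\in\theta(Q^+)\cap A}\nu_i(\theta),$$

where an empty maximum is zero. Let $\Gamma$ be a densest packing lattice with minimal distance one. Define

$$\Gamma_Q=D\,\mathrm{diag}\big(\sqrt{\kappa_i(Q)}\big)\Gamma,\qquad \Lambda_Q=\{t:t\cdot\xi\in2\pi\mathbb Z\text{ for all }\xi\in\Gamma_Q\}.$$

The covolume of $\Lambda_Q$ is

$$v_Q=\frac{(4\pi)^d\Delta_d^{\rm lat}}{D^d\prod_i\sqrt{\kappa_i(Q)}}.$$

For each $t\in\Lambda_Q\cap Q^+$, place mass $v_Q\chi_Q(t)J(t)u(\theta(t))$ at $\theta(t)$.

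**Boundary.** Take the tensor Gauss–Legendre rule on $[0,1]^d$ with $m=\lceil D\rceil$ nodes per axis. Its weights are positive and sum to one, and it is exact for degree less than $2m$ in each variable. Keep the nodes whose angles $t$ lie in $\mathcal B^+$, and multiply their weights by $\chi_{\widetilde{\mathcal B}}(t)u(\theta(t))$.

Let $\widetilde\Pi$ be the sum of all these point masses, and let $\Pi$ be its normalization.

**Number of tasks.** The $k$-th Gauss–Legendre angle lies between $(k-\frac12)\pi/(m+\frac12)$ and $k\pi/(m+\frac12)$ (Szegő, 1975, Theorem 6.21.2). The boundary therefore contributes at most $(C_d/R+o(1))D^d$ tasks, where $C_d$ depends only on $d$. An inner cube contributes $(1+o(1))\mathrm{vol}(Q^+)/v_Q$ tasks.

Since $A$ is closed and each $\nu_i$ is continuous on the open cube, dominated convergence gives

$$\sum_Q\mathrm{vol}(Q^+)\prod_i\sqrt{\kappa_i(Q)}\longrightarrow V\qquad(R\to\infty).$$

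Thus there are constants $a_R\to V/((4\pi)^d\Delta_d^{\rm lat})$ such that $\Pi$ has at most $a_RD^d$ tasks for large $D$. Set

$$D=(K/a_R)^{1/d},\qquad L=D^2/(2n).$$

The library does not depend on $n$. The hypothesis of the theorem gives $\log n\ll L\ll D\ll n$.

### C.2 The Error

Keep $R$ fixed. Let $s\in\mathcal P$ have length at most $n$. Let $\varphi(\theta)$ be either $w_s(\theta)$ or $w_s(\theta)\mathbb P_\theta(a\mid s)$ for a token $a$. We claim that, uniformly in these choices,

$$\Big|\int\varphi\,d\widetilde\Pi-\int\varphi u\,d\theta\Big|\le e^{-(1-o(1))L}.\tag{6}$$

Put $g(t)=(\varphi u)(\theta(t))$. By Lemma B.1, (3), and $|\sin(t_i+\mathrm iy_i)|\le\cosh y_i$,

$$|g(t+\mathrm iy)|+|(gJ)(t+\mathrm iy)|\le C\exp\Big(\tfrac12\sum_i(N_i+S)y_i^2\Big).\tag{7}$$

**Step 1: a dichotomy.** There is $b>0$ such that, for large $n$, every such prompt and every inner cube satisfy

$$\max_{t\in Q^+}w_s(\theta(t))\le e^{-bn}\qquad\text{or}\qquad N_i\le n\kappa_i(Q)\text{ for all }i.\tag{8}$$

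Suppose not. Then there are a fixed cube $Q$, a fixed index $i$, and a sequence of prompts with $N_i>n\kappa_i(Q)$ for which $w_s=e^{-o(n)}$ at points converging to some $\theta\in\theta(Q^+)$. In particular, $|s|\ge n/R$.

By (4), $H_l-N_l\theta_l=o(n)$ for every coin $l$. Lemma B.2 gives $\hat\theta\to\theta$ and $N_l/|s|\to\nu_l(\theta)$. If the prompts are regular, these limits imply $\theta\in A$. For the other class, this is automatic. Hence $N_i\le n(\nu_i(\theta)+o(1))<n\kappa_i(Q)$, a contradiction.

**Step 2: inner cubes.** We compare $v_Q\sum_{\Lambda_Q\cap Q^+}\chi_QJg$ with $\int_{[0,\pi]^d}\chi_QJg\,dt$. In the first case of (8), both are $O(e^{-bn}+e^{-cD})$ by (5).

In the second case, extend the sum to $\Lambda_Q$ and the integral to $\mathbb R^d$. By (5), this costs $O(e^{-cD})$. Poisson summation expresses the remaining difference as

$$\sum_{\xi\in\Gamma_Q\setminus\{0\}}\int_{\mathbb R^d}(\chi_QJg)(t)\,e^{-\mathrm i\xi\cdot t}\,dt.$$

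Shift the contour by $y_i=-\xi_i/(N_i+S+D)$. By (5) and (7), the term indexed by $\xi$ has modulus at most

$$C\exp\Big(-\sum_i\frac{\xi_i^2}{2(N_i+S+D)}\Big).$$

We have $N_i+S+D\le(1+o(1))n\kappa_i(Q)$. The total is therefore at most

$$C\sum_{z\in\Gamma\setminus\{0\}}e^{-(1-o(1))L\|z\|^2}=e^{-(1-o(1))L}.$$

**Step 3: the boundary.** Restoring the discarded Gauss nodes costs $O(e^{-cD})$. The function $\chi_{\widetilde{\mathcal B}}g$ is even and $2\pi$-periodic in each variable, so it has an expansion $\sum_{j\in\mathbb Z^d}g_j\mathsf C_j$. The same contour shift gives

$$|g_j|\le Ce^{-\|j\|^2/(2(n+S+D))}\le Ce^{-\|j\|^2/(4n)}.$$

The Gauss rule integrates $\mathsf C_j$ exactly when $\|j\|_\infty<2m$, and has error at most $2$ on every other $\mathsf C_j$. Its total error is at most

$$C\sum_{\|j\|_\infty\ge2D}e^{-\|j\|^2/(4n)}\le Ce^{-L}\sum_je^{-\|j\|^2/(8n)}\le Cn^{d/2}e^{-L}.$$

Summing the pieces proves (6).

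**Step 4: predictions.** The ratio of the integrals of $w_s\mathbb P_\theta(a\mid s)$ and $w_s$ is $f_\Pi(a\mid s)$ under $\widetilde\Pi$, and is $f_{\rm unif}(a\mid s)$ under $u\,d\theta$. Since $Z_s\ge(n+S)^{-dS}=e^{-o(L)}$, (6) yields $e(\Pi,s)\le e^{-(1-o(1))L}$. Finally,

$$\frac{nL}{K^{2/d}}=\frac1{2a_R^{2/d}}\longrightarrow8\pi^2\Big(\frac{\Delta_d^{\rm lat}}V\Big)^{2/d}\qquad(R\to\infty).$$

This proves Theorem 3.1(i). □

*Proof of Corollary 3.5.* Apply (6) to a prompt with no transitions, for which $w_s=1$. This shows that $\widetilde\Pi$ has mass $1+o(1)$. Applying (6) again gives

$$\frac{\rho_\Pi(s)}{\rho_{\rm unif}(s)}=\frac1{Z_s}\int w_s\,d\Pi\ge\frac12\qquad\text{for all }|s|\le n.$$

By Pinsker's inequality,

$$\mathbb E_{\rho_{\rm unif}}\mathrm{TV}^2(f,f_\Pi)\le2\,\mathbb E_{\rho_\Pi}\mathrm{TV}^2(f,f_\Pi)\le\epsilon_{K,n}.$$

The triangle inequality and Theorem 3.1(i) complete the proof. □

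## D Proof of Theorem 3.1(ii)

We first show that accurate predictions force a posterior of the library to integrate polynomials accurately. We then count the atoms needed for this.

### D.1 From Predictions to Polynomial Moments

For $z\in[0,1]$, define $I(z)=\sup_{y\ge0}(zy-\log\cosh y)$. As $z\to0$, $I(z)=z^2/2+O(z^4)$.

**Lemma D.1.** *Let $g$ be a real polynomial of degree at most $m_i\le n_i$ in $\theta_i$, with $|g|\le1$ on $[0,1]^d$. Let $X_i\sim\mathrm{Bin}(n_i,\theta_i)$ be independent. There is a function $\psi$ with $\mathbb E_\theta\psi(X)=g(\theta)$ for all $\theta$ and*

$$\|\psi\|_\infty\le\prod_i(n_i+1)\,e^{n_iI(m_i/n_i)}.$$

*Proof.* Define $\psi$ through the polynomial identity

$$\mathcal G(\alpha,\beta):=g(z)\prod_i(\alpha_i+\beta_i)^{n_i}=\sum_k\psi(k)\prod_i\binom{n_i}{k_i}\alpha_i^{k_i}\beta_i^{n_i-k_i},\qquad z_i=\frac{\alpha_i}{\alpha_i+\beta_i}.$$

Setting $\alpha_i=\theta_i$ and $\beta_i=1-\theta_i$ gives unbiasedness.

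Fix $k$ and put $x_i=k_i/n_i$. Consider the torus $|\alpha_i|=x_i$, $|\beta_i|=1-x_i$. Write $z_i=\sin^2((t_i+\mathrm iy_i)/2)$ with $y_i\ge0$. By (3),

$$\cosh y_i=|z_i|+|1-z_i|=|\alpha_i+\beta_i|^{-1}.$$

The function $g(\theta(t))$ is a trigonometric polynomial of degree at most $m_i$ in $t_i$, bounded by one on $\mathbb R^d$. The maximum principle, applied one variable at a time, gives $|g(z)|\le e^{\sum_im_iy_i}$. Hence

$$|\mathcal G|\le\prod_ie^{m_iy_i}(\cosh y_i)^{-n_i}\le\prod_ie^{n_iI(m_i/n_i)}$$

on the torus. Points with $\alpha_i+\beta_i=0$ are covered by continuity.

Cauchy's coefficient estimate bounds $|\psi(k)|\prod_i\binom{n_i}{k_i}x_i^{k_i}(1-x_i)^{n_i-k_i}$ by the same quantity. Since $k_i$ is a mode of $\mathrm{Bin}(n_i,x_i)$, the $i$-th factor is at least $1/(n_i+1)$. □

**Lemma D.2.** *Fix $\theta^\circ$ in the interior of $A$ and $\varepsilon\in(0,1)$. Suppose $\log n\ll L\ll M\ll n$, with $M$ an integer. For large $n$, there is a prompt $v$ of length $M$, depending only on $\theta^\circ$ and $M$, with the following properties. Here $h=w_vu/Z_v$, and $\Pi^v$ denotes the posterior of a library $\Pi$ given $v$.*

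*(i) With constants depending only on $S,r,\theta^\circ$,*

$$h(\theta^\circ)\ge c,\qquad\Big|\frac{h(\theta)}{h(\theta^\circ)}-1\Big|\le C\min\big\{1,\sqrt M\,\|\theta-\theta^\circ\|\big\}.$$

*(ii) Let $\Pi$ be any library with $e(\Pi,s)\le e^{-L}$ for all $s\in\mathcal P$ of length in $[M,n]$. Let $g$ be a real polynomial, bounded by one in modulus on $[0,1]^d$, whose coordinate degrees satisfy*

$$\sum_i\frac{m_i^2}{2n\,\nu_i(\theta^\circ)}\le(1-\varepsilon)L.\tag{9}$$

*Then $\big|\int g\,d\Pi^v-\int gh\,d\theta\big|\le e^{-\varepsilon L/3}$.*

*Proof.* (i) Sample a prompt of length $M$ from $\theta^\circ$. Each $H_i-N_i\theta_i^\circ$ is the terminal value of a centered martingale with variance at most $M/4$. By Chebyshev's inequality, some outcome $v$ has $|H_i-N_i\theta_i^\circ|\le\sqrt{dM}$ for all $i$.

Lemma B.2 gives $N_i(v)\ge cM$, and (4) then gives $w_v(\theta^\circ)\ge c$. Thus $h(\theta^\circ)\ge c$ and $h\le Ch(\theta^\circ)$. By Lemma B.1, $w_v(\theta(t+\mathrm iy))$ is bounded by a constant for $\|y\|_\infty\le M^{-1/2}$. Cauchy's estimate bounds its gradient on $\mathbb R^d$ by $C\sqrt M$. The angles are smooth coordinates near $\theta^\circ$, so (i) follows.

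(ii) Put $n_i=\lfloor(1-\varepsilon/3)\nu_i(\theta^\circ)n\rfloor$. By Lemma B.2, there is $\zeta>0$ such that every sufficiently long prompt with $\|\hat\theta-\theta^\circ\|_\infty\le3\zeta$ belongs to $\mathcal P$ and satisfies $N_i\ge(1-\varepsilon/4)\nu_i(\theta^\circ)|s|$ for all $i$.

Continue $v$ to length $n$ as follows. Draw $\theta$ from $h$. For each coin $i$, draw an infinite stack of independent $\mathrm{Bernoulli}(\theta_i)$ tosses, and read the stacks as the chain requires. The next-token probabilities of this continuation are $f_{\rm unif}$.

The following two events hold with probability $1-O(e^{-cM})$.

- We have $\|\theta-\theta^\circ\|_\infty\le\zeta$. Indeed, $w_v\le e^{-cM}$ outside this box by (4), while $Z_v\ge(M+S)^{-dS}$.
- For all $i$ and $k$, the number of heads in the first $k$ entries of stack $i$ is within $\zeta(k+N_i(v))$ of $k\theta_i$. This follows by summing the Hoeffding bounds $2e^{-2\zeta^2(k+N_i(v))}$.

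On these events, every prefix extending $v$ has $\|\hat\theta-\theta^\circ\|_\infty\le3\zeta$ and so belongs to $\mathcal P$. Since $M=o(n)$, the continuation also reads at least $n_i$ entries of each stack.

Run the same experiment with $\theta$ drawn from $\Pi^v$. Its next-token probabilities are $f_\Pi$. Couple the two continuations maximally, one token at a time. While they agree and the common prefix belongs to $\mathcal P$, they separate with probability at most $e^{-L}$ per step.

Let $X_i$ and $X_i'$ count the heads in the first $n_i$ entries of stack $i$ in the two experiments. Extend the coupling to these variables using their conditional laws given the continuations. If the continuations agree and read all these entries, then $X=X'$. Therefore

$$\mathbb P(X\ne X')\le ne^{-L}+O(e^{-cM})\le2ne^{-L}.$$

Given its task, each of $X$ and $X'$ has independent binomial coordinates. Condition (9) gives $m_i=o(n)$, and hence $\sum_in_iI(m_i/n_i)\le(1-\varepsilon/2)L$ for large $n$. By Lemma D.1,

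$$\Big|\int g\,d\Pi^v-\int gh\,d\theta\Big|=|\mathbb E\psi(X')-\mathbb E\psi(X)|\le4n(n+1)^de^{-\varepsilon L/2}\le e^{-\varepsilon L/3}.$$

None of the thresholds on $n$ depends on $\Pi$ or $g$. □

### D.2 Counting the Tasks

Let $\log n\ll L\ll n$ and put $D=\sqrt{2nL}$. Suppose that $K$-task libraries $\Pi$ have error at most $e^{-L}$ on all prompts in $\mathcal P$ of length at most $n$. We prove

$$\liminf\frac K{D^d}\ge\frac V{(4\pi)^d\Delta_d^{\rm LP}}.\tag{10}$$

This implies Theorem 3.1(ii). Otherwise, along a subsequence we could take $L$ to be a fixed multiple, greater than one, of $8\pi^2(\Delta_d^{\rm LP}K/V)^{2/d}/n$, contradicting (10).

**Step 1: localization.** Since $L\ll D\ll n$, we can choose integers $L\ll M\ll B\ll D$. Fix $\varepsilon\in(0,1)$, a function $F$ as in (2), and an interior point $\theta^\circ$ of $A$. Take $v$ and $h$ from Lemma D.2, and write $\Pi^v=\sum_k\alpha_k\delta_{\theta^{(k)}}$. Define

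$$W(\theta)=\prod_i\big(1-(\theta_i-\theta_i^\circ)^2\big)^B,\qquad\Omega=\Big(\int_{-1}^1(1-x^2)^{2B}dx\Big)^d\asymp B^{-d/2}.$$

Abbreviate $W_k=W(\theta^{(k)})$, and let $h_\circ,J_\circ$ be the values of $h,J$ at $\theta^\circ$. The kernel $W^2/\Omega$ has mass $1-o(1)$ on the unit cube. Its first absolute moment about $\theta^\circ$ is $O(B^{-1/2})=o(M^{-1/2})$. Lemma D.2(i) therefore gives

$$\int W^2h\,d\theta=(1+o(1))h_\circ\Omega,\qquad\int W^2h^2J\,d\theta=(1+o(1))h_\circ^2J_\circ\Omega.\tag{11}$$

These quantities are bounded below by negative powers of $n$, whereas $e^{-\varepsilon L/3}$ decays faster than every such power. Applying Lemma D.2(ii) to $W^2$ yields

$$\sum_k\alpha_kW_k^2=(1+o(1))h_\circ\Omega.\tag{12}$$

**Step 2: low frequencies.** Put $D_i=(1-\varepsilon)D\sqrt{\nu_i(\theta^\circ)}$. For $j\in\mathbb Z^d$, let

$$F_j=F(j_1/D_1,\dots,j_d/D_d),\qquad a_j=\int W\mathsf C_j\,d\Pi^v,\qquad b_j=\int W\mathsf C_jh\,d\theta.$$

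If $\sum_ij_i^2/D_i^2\le1$, the degrees $|j_i|+2B$ of $W\mathsf C_j$ satisfy (9) for large $n$. Hence $|a_j^2-b_j^2|\le2e^{-\varepsilon L/3}$ for these $O(D^d)$ indices. For all other indices, $F_j\le0$. Moreover, $F\le F(0)$ because $\widehat F\ge0$.

Parseval's identity gives $\sum_jb_j^2=\pi^d\int W^2h^2J\,d\theta$. Together with (11), this shows

$$\sum_jF_ja_j^2\le(1+o(1))F(0)\,\pi^dh_\circ^2J_\circ\Omega.\tag{13}$$

**Step 3: positivity.** By Poisson summation,

$$\mathcal H(t):=\sum_jF_je^{\mathrm ij\cdot t}=\Big(\prod_iD_i\Big)\sum_{l\in\mathbb Z^d}\widehat F\Big(\big(D_i(l_i-t_i/2\pi)\big)_{i\le d}\Big).$$

Thus $\mathcal H\ge0$ and $\mathcal H(0)\ge\widehat F(0)\prod_iD_i$. Let $t^{(k)}$ be the angles of task $k$, and let sign vectors act coordinatewise. Since $F$ is even in each coordinate,

$$\sum_jF_ja_j^2=2^{-d}\sum_{k,l}\alpha_k\alpha_lW_kW_l\sum_{\sigma\in\{\pm1\}^d}\mathcal H\big(t^{(k)}-\sigma t^{(l)}\big)\ge2^{-d}\widehat F(0)\Big(\prod_iD_i\Big)\sum_k\alpha_k^2W_k^2.\tag{14}$$

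By Cauchy–Schwarz and (12)–(14),

$$\sum_kW_k^2\ge\frac{\big(\sum_k\alpha_kW_k^2\big)^2}{\sum_k\alpha_k^2W_k^2}\ge(1-o(1))\,\Omega D^d\,\frac{(1-\varepsilon)^d\widehat F(0)}{(2\pi)^dF(0)}\cdot\frac{\prod_i\sqrt{\nu_i(\theta^\circ)}}{J_\circ}.\tag{15}$$

**Step 4: integration.** The left side of (15) does not involve $v$. For each task, $\int_AW_k^2\,d\theta^\circ\le\Omega$. Divide (15) by $\Omega D^d$ and apply Fatou's lemma over the interior of $A$. Since the boundary of $A$ has measure zero,

$$\liminf\frac K{D^d}\ge\frac{(1-\varepsilon)^d\widehat F(0)}{(2\pi)^dF(0)}\,V.$$

Letting $\varepsilon\to0$ and optimizing over $F$ proves (10). □

*Proof of Corollary 3.2.* Insert $\Delta_2^{\rm lat}=\Delta_2^{\rm LP}=1/(2\sqrt3)$ into Theorem 3.1. In the binary model, $\nu_0=q/(p+q)$ and $\nu_1=p/(p+q)$. For the class of all prompts, substitute $p=1-x^2$, $q=1-y^2$ and pass to polar coordinates:

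$$V=4\int_{[0,1]^2}\frac{dx\,dy}{2-x^2-y^2}=4\int_0^{\pi/4}\log\frac{2\cos^2\phi}{\cos2\phi}\,d\phi=4G.$$

The last step uses the classical integrals $\int_0^{\pi/4}\log\cos\phi\,d\phi=\frac G2-\frac\pi4\log2$ and $\int_0^{\pi/4}\log\cos2\phi\,d\phi=-\frac\pi4\log2$. □

## E Proofs in Section 3.3

### E.1 Fourier Decay of Beta Posteriors

**Lemma E.1.** *Let $X\sim\mathrm{Beta}(a,b)$ with positive integers $a,b$. Put $T=a+b$, and suppose $\min\{a,b\}\ge\beta T$ with $\beta>0$. For every real $\xi$,*

$$|\mathbb Ee^{\mathrm i\xi X}|\le2(1+\xi^2/T^2)^{-\beta^2T/32}.$$

*Proof.* Assume $\xi\ge0$. Substitute $x=e^\tau/(1+e^\tau)$ in the Beta integral, and shift $\tau$ by $\mathrm i\phi$, where $0\le\phi\le\pi/2$. This replaces $x$ by $xe^{\mathrm i\phi}/\omega$ and $1-x$ by $(1-x)/\omega$, where $\omega=1-x+xe^{\mathrm i\phi}$. We have $\cos(\phi/2)\le|\omega|\le1$ and

$$\mathrm{Im}(xe^{\mathrm i\phi}/\omega)\ge\tfrac12\min\{x,1-x\}\sin\phi.$$

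With $\lambda=\frac12\xi\sin\phi$, it follows that

$$|\mathbb Ee^{\mathrm i\xi X}|\le\cos(\phi/2)^{-T}\big(\mathbb Ee^{-\lambda X}+\mathbb Ee^{-\lambda(1-X)}\big).$$

If $Y\sim\mathrm{Gamma}(T)$ is independent of $X$, then $XY\sim\mathrm{Gamma}(a)$. Jensen's inequality gives $\mathbb Ee^{-\lambda X}\le\mathbb Ee^{-\lambda XY/T}=(1+\lambda/T)^{-a}$. The same argument applies to $1-X$. Writing $z=\xi/T$ and $\sigma=\tan(\phi/2)\le\sin\phi$, we obtain

$$|\mathbb Ee^{\mathrm i\xi X}|\le2\exp\Big(T\big[\sigma^2/2-\beta\log(1+\sigma z/2)\big]\Big).$$

Choose $\sigma=\beta\min\{z,1\}/4$, and recall that $\log(1+x)\ge x/2$ on $[0,1]$. For $z\le1$, the bracket is at most $-\beta^2z^2/32$. For $z\ge1$, it is at most $-\frac\beta2\log(1+\beta z/8)\le-\frac{\beta^2}{16}\log(1+z)$. Both bounds are at most $-\frac{\beta^2}{32}\log(1+z^2)$. □

Consider a regular prompt of length $n$, possibly extended by one token. Under the uniform prior, the posterior of $(p,q)$ is a product of two Beta laws whose parameters are all of order $n$. Let $h$ be either marginal density and $\bar x$ its mean. For $n\ge n_0(\eta,\gamma)$ and integers $j\ne0$, the Fourier coefficients on $[0,1]$ satisfy

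$$|\widehat h(j)|\le\frac{Cn^2}{j^4}e^{-c\min\{j^2/n,\,n\}},\qquad\big|\widehat{(x-\bar x)h}(j)\big|\le\frac{Cn}{|j|^3}e^{-c\min\{j^2/n,\,n\}}.\tag{16}$$

For the first bound, split the exponent in Lemma E.1 into two halves. One half gives the exponential factor. The other gives $Cn^2/j^4$, since Bernoulli's inequality yields $(1+\xi^2/T^2)^{\beta^2T/128}\ge\beta^2\xi^2/(128T)$ once $\beta^2T\ge128$.

For the second bound, use $(x-\bar x)h=-T^{-1}\big(x(1-x)h\big)'$. The function $x(1-x)h$ is a multiple, at most $1/4$, of the $\mathrm{Beta}(a+1,b+1)$ density, to which the first bound applies.

### E.2 Proof of Theorem 3.3

The posterior on the grid is a product measure. By symmetry, assume $s_n=0$, so that only the coordinate $p$ matters.

(i) The claim is trivial if $N_0=0$. Otherwise, put $g(x)=\mathrm{KL}(\hat p\|x)$ and $\tau=\delta/(2K)$. Since $g''\ge1$, the difference $g(x+1/m)-g(x)$ has derivative at least $1/m$. Its modulus is therefore less than $\tau$ on a set of length at most $2\tau m$. The probability that some grid point lies in this set is at most $2\tau m^2=\delta$.

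Outside that event, convexity shows that $g$ increases by at least $\tau$ at each step away from its grid minimizer. Put $z=e^{-N_0\tau}$. Relative to the minimizer, the other grid points have total likelihood at most $2z/(1-z)$. Their posterior mass is thus at most $2z/(1+z)\le2z$, which bounds the retrieval error.

(ii) Let $h$ be the uniform-prior posterior density of $p$, and let $x_a=(a+U_0)/m$. Then

$$f_\Pi(1\mid s)-f_{\rm unif}(1\mid s)=\frac{m^{-1}\sum_a(x_a-\bar x)h(x_a)}{m^{-1}\sum_ah(x_a)}.$$

Suppose $n\ge n_0$. Both averaged functions vanish at $0$ and $1$ and have absolutely convergent Fourier series. Averaging over the grid retains only the frequencies in $m\mathbb Z$. By (16), the denominator is $1+O(n^2/K^2)\ge1/2$ when $n/K$ is small. The numerator has modulus at most $Cnm^{-3}e^{-c\min\{K/n,n\}}$. Since $n\le m^2$, the claim follows.

There are finitely many prompts with $n<n_0$. For these, both Riemann sums have error $O(1/m)$ uniformly in the shift, and the claim follows after adjusting the constants. □

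### E.3 Proof of Theorem 3.4

(i) Put $R=\lfloor\sqrt{K/\log(2K/\delta)}\rfloor$ and $m=\lfloor R/40\rfloor$. If $m=0$, the bound is trivial for large $C$. Otherwise, divide the square into $R^2$ equal cells. Every cell contains a task, except with probability at most $R^2e^{-K/R^2}\le\delta$.

On this event, we claim that some probability weights on the tasks integrate exactly all $1$-periodic trigonometric polynomials with frequencies $\|j\|_\infty\le m$. If not, the separating hyperplane theorem gives such a real polynomial $g$ that has integral zero and is strictly positive at every task.

Expand $g$ about a point $x$ and evaluate it at a task in the same cell. The negative part of $g$ then satisfies

$$g_-(x)\le\sum_{\alpha\ne0}\frac{R^{-|\alpha|}}{\alpha!}|\partial^\alpha g(x)|.$$

Bernstein's inequality $\|\partial^\alpha g\|_1\le(2\pi m)^{|\alpha|}\|g\|_1$ gives

$$\int g_-\le(e^{4\pi m/R}-1)\|g\|_1\le(e^{\pi/10}-1)\|g\|_1<\tfrac12\|g\|_1.$$

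This contradicts $\int g=0$ and proves the claim. Let $\Pi$ carry these weights.

We may assume $n_0\le n\le m^2$, since the bound is otherwise trivial. Let $h_0,h_1$ be the marginal densities of the uniform-prior posterior given $s$. By (16) and $|\widehat h_i|\le1$,

$$\sum_j|\widehat h_i(j)|\le C\sqrt n,\qquad\sum_{|j|>m}|\widehat h_i(j)|\le C\sqrt n\,e^{-c\min\{m^2/n,\,n\}}.$$

Exactness at low frequencies therefore implies

$$\Big|\frac{\rho_\Pi(s)}{\rho_{\rm unif}(s)}-1\Big|=\Big|\int h_0(p)h_1(q)\,d\Pi-1\Big|\le Cn\,e^{-c\min\{m^2/n,\,n\}}.$$

The same estimate holds for the extended prompt $s1$. If the right side is at most $1/2$, taking the ratio proves (i). Otherwise, (i) is trivial after enlarging $C$.

(ii) Take $\theta^\circ=(1/2,1/2)$, $M=\lceil\sqrt K\rceil$ and $L=C_*K/(n\log K)$, with $C_*$ chosen below. The assumptions give $\log n\ll L\ll M\ll n$. Let $v$ and $h$ be as in Lemma D.2. They do not depend on the library or on $C_*$.

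By Lemma D.2(i), $h\ge h(\theta^\circ)/2$ on the disc of radius $K^{-1/3}$ about $\theta^\circ$, for large $n$. This disc contains at least $cK^{1/3}/\log K$ disjoint smaller discs of area $\pi a^2=(\log K)/(6K)$. Each contains no task with probability $(1+o(1))K^{-1/6}$, and these events are pairwise negatively correlated. The expected number of empty discs tends to infinity. By Chebyshev's inequality, with probability tending to one there is an empty disc. Call its center $\theta'$.

For an odd integer $m$, let $T_m$ be the Chebyshev polynomial, and put $\Phi(x)=(T_m(x)/(mx))^4$. This is a polynomial. The identity $|T_m(x)|=|\sin(m\arcsin x)|$ gives

$$0\le\Phi(x)\le\min\{1,(mx)^{-4}\}\quad(|x|\le1),\qquad\Phi(x)\ge\sin^41\quad(|x|\le1/m).$$

Define

$$g(\theta)=\tfrac12\big(a^2-\|\theta-\theta'\|^2\big)\prod_i\Phi(\theta_i-\theta_i').$$

It has degree at most $4m$ in each variable, satisfies $|g|\le1$ on the square, and is nonpositive at every task. Hence $\int g\,d\Pi^v\le0$ for every choice of weights.

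For $m\ge2/a$, the lower bound on $h$ in the empty disc and the global bound $h\le Ch(\theta^\circ)$ give

$$\int gh\,d\theta\ge h(\theta^\circ)\big(ca^2m^{-2}-Cm^{-4}\big).$$

Choose $m$ odd in $[C_1/a,\,C_1/a+2]$, with $C_1$ a sufficiently large constant. Then $m^2=O(K/\log K)$ and $\int gh\,d\theta\ge cK^{-2}$. For sufficiently large $C_*$, condition (9) holds with $\varepsilon=1/2$.

Suppose some weights had error at most $e^{-L}$ on every regular prompt of length in $[M,n]$. Lemma D.2(ii) would give $cK^{-2}\le e^{-L/6}$. This is impossible for large $n$, because $L\gg\log n$ and $K\le n^2$. □
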